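\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mH}{\mathbb{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\bi}{{\bf i}}
\newcommand{\cT}{{\cal T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loc}{{\rm loc}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Local Incoherence of Partial-Component Sampling and the Recovery of Damped, Overlapping Lines in Multidimensional NMR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monajemi, Donoho, Hoch and Schuyler showed that a partial-component schedule with hypercomplex coherence $\mu$ permits exact convex recovery of fewer than $(1+\mu^{-1})/2$ spectral lines, provided the lines lie on the Fourier grid and do not decay. We remove both provisos. When coherence is measured on dyadic boxes of the time grid, a hypercomplex Hankel nuclear norm recovers every sum of at most $c_d/\mu$ lines in $d$ dimensions. Frequencies, decay rates and phases are arbitrary, and no separation is assumed. Random schedules go beyond the coherence bound: with indirect dimensions of length $T$, $O(k\log k\log^dT)$ free induction decays suffice for all $k$-line spectra at once, with bounded noise amplification. Any method with the same stability needs order $k\log^dT$.
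\end{abstract}

\end{frontmatter}

\section{Introduction}

A $d$-dimensional NMR experiment produces a free induction decay (FID) whose value at each time has $2^d$ real components. Time can be saved by omitting indirect sampling times (nonuniform sampling, NUS) or by omitting individual components (partial-component sampling, PCS). Monajemi, Donoho, Hoch and Schuyler \cite{MDHS} attached a {\it hypercomplex coherence} $\mu$ to any such schedule. They proved that convex optimization recovers every spectrum with fewer than $(1+\mu^{-1})/2$ nonzero entries.

Their theorem concerns an idealized signal, made of undamped lines whose frequencies lie on the Fourier grid. Actual lines decay, fall between grid points, and overlap. Even one damped line makes every entry of the discrete spectrum nonzero, so the theorem does not apply to it. Methods designed for off-grid lines exist, but their guarantees under substantial undersampling usually require random samples and well separated frequencies.

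This paper extends the theorem of \cite{MDHS} to arbitrary lines. If the idealization is dropped in $p$ of the dimensions, we prove exact recovery of all $k$-line spectra when
\[
k<\tfrac12\,C_*^{-p}\,(1+\mu_\loc^{-1}).
\]
Here $C_*$ is an absolute constant, and $\mu_\loc$ is the largest hypercomplex coherence over a family of dyadic boxes. For $p=0$ there is one box, and the convex program and the threshold are those of \cite{MDHS}.

The proof gives a more general principle. Bounds for the {\it idealized} problem on each box imply recovery of damped, off-grid lines, and only a constant factor is lost. We use this to show that a random schedule of nearly linear size works for all $k$-line spectra. We also show that the condition on each box is necessary for stable recovery by any method.

\section{Approaches to Reconstructing Off-Grid Lines}

Earlier results fall into four groups. In this section $N$ is the size of the time grid.

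\begin{itemize}
\item[+] {\bf Algebraic methods.} Prony's method uses $2k$ consecutive samples in one dimension. In $d$ dimensions, $O(k\log^{d-1}k)$ samples determine $k$ undamped lines \cite{DKP}. These results do not bound the amplification of noise over the whole grid.

\item[+] {\bf Atomic norms.} Tang et al.\ \cite{Tang} recover a fixed signal from order $k\log k\log N$ random samples, for $k$ not too small. The lines are undamped and separated, and their phases are random.

\item[+] {\bf Hankel nuclear norms.} These are used in NMR \cite{Qu}, also in hypercomplex form \cite{Guo}. Chen and Chi \cite{ChenChi} recover a fixed signal from order $\mu_1k\log^4N$ random samples, where the incoherence $\mu_1$ of the signal diverges as two lines merge. Other guarantees adapt the sampling probabilities to the leverage scores of the signal \cite{CBSW,Bokaei}. Cai et al.\ \cite{Cai} avoid separation, but use Gaussian projections in place of samples. Yi et al.\ \cite{Yi} avoid separation and use samples. Their worst-case guarantee requires $k$ times the number of {\it omitted} samples to be less than $N$.

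\item[+] {\bf Interpolation without a frequency gap.} Randomized algorithms approximate a fixed sum of undamped lines from a number of samples polynomial in $k$ \cite{CKPS}, later reduced to about $k^4$ \cite{Song}. They address continuous time and aim at running times far below ours. Sampling densities that grow like the reciprocal of the distance to the ends of the window come from this literature \cite{ChenPrice,Avron}.
\end{itemize}

To our knowledge, no earlier result recovers all $k$-line signals by convex optimization from one schedule of $k\,{\rm polylog}\,N$ samples without a separation or incoherence assumption on the signal.

\section{The Hypercomplex Measure of Incoherence}

The algebra $\mH_d$ is generated over $\mR$ by commuting elements $\bi_1,\dots,\bi_d$ with $\bi_r^2=-1$. The modulus $|z|$ is the Euclidean norm of the $2^d$ real components of $z$. Let $\Phi(z)$ be the real matrix of multiplication by $z$, and put $E(\theta)=\prod_r\exp(\theta_r\bi_r)$. The matrices $\Phi(\bi_r)$ commute and are orthogonal and skew-symmetric. Hence
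\begin{equation}\label{eq:diag}
\Phi(E(\theta))=\sum_{\sigma\in\{\pm1\}^d}e^{\mathrm{i}\sigma\cdot\theta}\,\Pi_\sigma ,
\end{equation}
where the $\Pi_\sigma$ are complex orthogonal projections that sum to the identity. In particular $\Phi(E(\theta))$ is orthogonal.

An FID $g$ on a rectangular grid with sides $q_1,\dots,q_d$ has a {\it spectrum} $x$, defined by
\[
g(t)=(q_1\cdots q_d)^{-1/2}\sum_\nu x(\nu)\,E(2\pi\nu_1t_1/q_1,\dots,2\pi\nu_dt_d/q_d).
\]
We have $\|x\|_2=\|g\|_2$, and we write $\|x\|_{\mH,1}=\sum_\nu|x(\nu)|$.

A {\it schedule} $\Omega$ is a set of pairs (time, real component). This covers NUS, random phase detection and all other forms of PCS. The acquired data are written $g|_\Omega$, and $g$ is {\it null} if $g|_\Omega=0$. A null FID stays null when multiplied by a real function of time.

Let $A$ be the real matrix of $x\mapsto g|_\Omega$, and let $G^{i,j}$ be the $2^d\times2^d$ blocks of $A^TA$. The hypercomplex coherence is\footnote{In \cite{MDHS} each block of columns is rescaled separately, which in general puts weights in the objective. We use one common factor. The two conventions agree whenever $\sigma_{\min}(G^{i,i})$ does not depend on $i$, for instance for every NUS schedule. The proof in \cite{MDHS} applies unchanged.}
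\[
\mu=\sigma_0^{-1}\max_{i\ne j}\sigma_{\max}(G^{i,j}),\qquad \sigma_0=\min_i\sigma_{\min}(G^{i,i}),
\]
with $\mu=\infty$ if $\sigma_0=0$. It is a relative of the block coherence of \cite{EKB}.

\begin{thm}[\cite{MDHS}]\label{thm:old}
If $x_0$ has $k<(1+\mu^{-1})/2$ nonzero entries, then it is the unique solution of
\[
(P_{\mH,1})\qquad \min\|x\|_{\mH,1}\quad\text{subject to}\quad Ax=Ax_0 .
\]
\end{thm}

We use coherence through one inequality. Expanding the quadratic form gives $\|Ax\|_2^2\ge\sigma_0\big((1+\mu)\|x\|_2^2-\mu\|x\|_{\mH,1}^2\big)$, and so
\begin{equation}\label{eq:coh}
\|g\|_2\le(1+\mu^{-1})^{-1/2}\|x\|_{\mH,1}+\sigma_0^{-1/2}\,\|g|_\Omega\|_2 .
\end{equation}

\section{Hankel Matrices for Multidimensional NMR}

\subsection{Lines and their matrices}

Let the time grid have sides $T_1,\dots,T_d$. Fix $0\le p\le d$. After renumbering, call the first $p$ dimensions {\it free} and the others {\it ideal}. A {\it line} is an FID
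\[
t\mapsto a\prod_{r=1}^d\exp\big((-\alpha_r+\omega_r\bi_r)t_r\big),\qquad a\in\mH_d .
\]
In a free dimension $\alpha_r\ge0$ and $\omega_r\in\mR$ are arbitrary. In an ideal dimension $\alpha_r=0$ and $\omega_r\in2\pi\mathbb{Z}/T_r$. Thus $p=0$ is the model of \cite{MDHS}, while $p=d$ allows all Lorentzian lines.

In free dimensions we take $T_r=2n_r-1$, dropping the last time if necessary. Intervals below consist of integers. Put $\cT=\prod_{r\le p}[0,T_r)$. Passing to the spectrum in the ideal dimensions only turns an FID $f$ into functions $f_\kappa$ on $\cT$, one for each ideal frequency $\kappa$.

Let $\Psi(z)$ be the $2^d\times2^p$ real matrix of the map $w\mapsto zw$ from $\mH_p$ to $\mH_d$. Let $\Phi_p$ denote multiplication within $\mH_p$. Then
\begin{equation}\label{eq:psi}
\|\Psi(z)\|_F^2=2^p|z|^2,\qquad \Psi(uzw)=\Phi(u)\Psi(z)\Phi_p(w)\quad(u,w\in\mH_p).
\end{equation}
Define the block Hankel matrix
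\[
H(f)=\bigoplus_\kappa\big[\Psi(f_\kappa(s+s'))\big]_{s,s'},\qquad s,s'\in\prod_{r\le p}[0,n_r).
\]
A line has a single nonzero $f_\kappa$, of the form $a'\zeta^t$ with $\zeta^t\in\mH_p$. Its blocks are $\Phi(\zeta^s)\Psi(a')\Phi_p(\zeta^{s'})$. So a sum of $k$ lines has $\operatorname{rank}H(f)\le2^pk$. Moreover,
\begin{equation}\label{eq:frob}
\|H(f)\|_F^2=2^p\sum_{\kappa,t}m(t)|f_\kappa(t)|^2,\qquad m(t)=\prod_{r\le p}\min(t_r+1,T_r-t_r).
\end{equation}
The Frobenius norm is thus the energy of the FID under a triangular weight. When $p=0$, the nuclear norm $\|H(f)\|_*$ equals the norm $\|x\|_{\mH,1}$ of the spectrum.

\subsection{Cells}

Consider one free dimension, of length $2n-1$. For each power of two $\ell\le n$, put $u=\lfloor\ell/4\rfloor$ and
\begin{align*}
B&=[\ell-1,\min(2\ell-1,n)), & I&=[u,\min(2\ell,n)-u),\\
J&=I+I, & R&=[0,\min(4\ell,n)).
\end{align*}
Include also the mirror image of each such system, under $t\mapsto2n-2-t$ for $B,J$ and $s\mapsto n-1-s$ for $I,R$.

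A {\it cell} $\gamma$ is a choice of one system in each free dimension. Its sets $B,I,J,R$ are the Cartesian products, and its volume is $v=\prod_r\ell_r$. Its window is
\[
W(t)=\#\{(s,s')\in I\times I:\ s+s'=t\}.
\]
We add the subscript $\gamma$ when needed. The following facts are checked in the Appendix.

\begin{lem}\label{lem:cells}
The sets $B$ cover $\cT$, and each $s$ lies in at most $6^p$ of the sets $I$. For each cell:
\begin{itemize}
\item[(a)] $m\ge v$ and $W\ge2^{-p}m$ on $B$;
\item[(b)] $W\le2^pv$, $W$ vanishes outside $J$, and $m\ge2^{-p}v$ on $J$;
\item[(c)] $2^{-p}v\le|J|\le4^pv$ and $|R|\le4^pv$;
\item[(d)] if $s+s'\in J$, then $s,s'\in R$.
\end{itemize}
\end{lem}

Assign each $t\in\cT$ to one cell whose set $B$ contains it. This splits any FID as $h=\sum_\gamma h^\gamma$, with disjoint supports. By (a), $m\le4^pW^2/v$ on $B$. So (\ref{eq:frob}) gives
\begin{equation}\label{eq:core}
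\|H(h^\gamma)\|_F\le(8^p/v_\gamma)^{1/2}\,\|W_\gamma h\|_2 .
\end{equation}

\subsection{The nuclear norm controls local one-norms}

A {\it box} $Q$ is a product of $p$ intervals, and $|Q|$ is its number of points. FIDs, spectra and schedules {\it on $Q$} refer to the grid formed by $Q$ and the full range of the ideal times.

The next lemma is a finite, hypercomplex form of one half of Peller's description of nuclear Hankel operators by a Besov norm \cite{Peller}. Grading toward both ends of a finite window goes back to Rochberg \cite{Rochberg}.

\begin{lem}\label{lem:peller}
Let $h$ be any FID and $Z=H(h)$. Let $Z_\gamma$ be the submatrix of $Z$ with $s,s'\in I_\gamma$. Then
\[
\sum_\gamma\|Z_\gamma\|_*\le6^p\|Z\|_* .
\]
For every box $Q\supset J_\gamma$, the spectrum $x$ of $W_\gamma h$ on $Q$ satisfies
\[
\|x\|_{\mH,1}\le(|Q|/2^p)^{1/2}\,\|Z_\gamma\|_* .
\]
\end{lem}

\begin{proof}
Let $y,z$ be unit vectors, with restrictions $y_\gamma,z_\gamma$ to $I_\gamma$. Cauchy--Schwarz and Lemma \ref{lem:cells} give $\sum_\gamma\|y_\gamma\|_2\|z_\gamma\|_2\le6^p$. Applying this to each term of the singular value decomposition of $Z$ proves the first claim.

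Both sides of the second claim are sums over $\kappa$, so fix $\kappa$. Let $Q$ have sides $q_r$, and put $E_\nu(s)=\prod_{r\le p}\exp(-2\pi\bi_r\nu_rs_r/q_r)$. By the definition of $W$ and (\ref{eq:psi}),
\[
\Psi(x(\nu,\kappa))=|Q|^{-1/2}\sum_{s,s'\in I}\Phi(E_\nu(s))\,\Psi(h_\kappa(s+s'))\,\Phi_p(E_\nu(s')).
\]
Insert the singular value decomposition $\sum_j\sigma_jy_jz_j^T$ of the $\kappa$-block of $Z_\gamma$. The right side becomes $|Q|^{-1/2}\sum_j\sigma_j\hat y_j(\nu)\hat z_j(\nu)^T$, where
\[
\hat y_j(\nu)=\sum_{s\in I}\Phi(E_\nu(s))y_j(s),\qquad \hat z_j(\nu)=\sum_{s\in I}\Phi_p(E_\nu(s))^Tz_j(s).
\]
The sides of $I$ are no longer than those of $Q$. Parseval's identity therefore gives $\sum_\nu\|\hat y_j(\nu)\|_2^2=\sum_\nu\|\hat z_j(\nu)\|_2^2=|Q|$. Taking Frobenius norms and using Cauchy--Schwarz in $\nu$, we get
\[
2^{p/2}\sum_\nu|x(\nu,\kappa)|\le|Q|^{1/2}\sum_j\sigma_j .\qedhere
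\]
\end{proof}

\section{Sparse Recovery off the Grid}

Given the data $f|_\Omega$, consider the semidefinite program
\[
(P_{\mH,*})\qquad\min\|H(g)\|_*\quad\text{subject to}\quad g|_\Omega=f|_\Omega .
\]
For $p=0$ this is $(P_{\mH,1})$. Three quantities enter its analysis.

\begin{itemize}
\item {\it Local coherence.} Let $\mu_\gamma$ be the smallest coherence, computed on the box $J_\gamma$, of a schedule on $J_\gamma$ contained in $\Omega$. Put $\mu_\loc=\max_\gamma\mu_\gamma$. An upper bound is certified by exhibiting one sub-schedule for each cell. A fully sampled box has $\mu_\gamma=0$.

\item {\it Capacity of a cell.} Put
\[
K_\gamma=\sup_{Q\supset J_\gamma}\ \frac{|J_\gamma|}{|Q|}\ \inf_x\frac{\|x\|_{\mH,1}^2}{\|x\|_2^2}.
\]
Here $x$ runs over the spectra on $Q$ of nonzero null FIDs supported in $J_\gamma$, and $\inf\emptyset=\infty$. This is a local form of the width property of \cite{KT}. Taking $Q=J_\gamma$ in (\ref{eq:coh}) shows that $K_\gamma\ge1+\mu_\gamma^{-1}$.

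\item {\it Number of lines in a cell.} Let $P$ and $P'$ be the orthogonal projections onto the column and row spaces of $H(f)$. Let $D_R$ be the coordinate projection, on either side, onto the indices with $s\in R$. Put
\[
k_\gamma(f)=2^{-p}\max\{\tr(PD_{R_\gamma}),\ \tr(P'D_{R_\gamma})\}.
\]
This is a sum of leverage scores. Every sum of $k$ lines has $k_\gamma(f)\le k$.
\end{itemize}

Throughout, $C_*=2\cdot10^4$.

\begin{thm}\label{thm:main}
Every sum $f$ of $k$ lines is the unique solution of $(P_{\mH,*})$ if
\[
k<\tfrac12\,C_*^{-p}\,(1+\mu_\loc^{-1}).
\]
More generally, for $p\ge1$, an FID $f$ is the unique solution if
\begin{equation}\label{eq:local}
k_\gamma(f)\le C_*^{-p}K_\gamma\qquad\text{for every cell }\gamma .
\end{equation}
\end{thm}

\begin{proof}
For $p=0$ the first claim is Theorem \ref{thm:old}. For $p\ge1$ it follows from the second, since $k_\gamma(f)\le k$ and $K_\gamma\ge1+\mu_\loc^{-1}$.

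Assume (\ref{eq:local}). Let $h\ne0$ be null, and put $X=H(f)$ and $Z=H(h)$. The FID $W_\gamma h$ is null and supported in $J_\gamma$. The definition of $K_\gamma$ and Lemma \ref{lem:peller} give
\[
\|W_\gamma h\|_2^2\le\frac{|J_\gamma|}{2^pK_\gamma}\,\|Z_\gamma\|_*^2 ,
\]
because the factors $|Q|$ cancel. With (\ref{eq:core}) and $|J_\gamma|\le4^pv_\gamma$, this becomes
\begin{equation}\label{eq:piece}
\|H(h^\gamma)\|_F\le4^pK_\gamma^{-1/2}\,\|Z_\gamma\|_* .
\end{equation}

By Lemma \ref{lem:cells}(d), the nonzero rows and columns of $H(h^\gamma)$ lie in $R_\gamma$. Hence
\[
\|PH(h^\gamma)\|_*\le\|PD_{R_\gamma}\|_F\,\|H(h^\gamma)\|_F\le\big(2^pk_\gamma(f)\big)^{1/2}\,\|H(h^\gamma)\|_F .
\]
Sum over the cells, using (\ref{eq:local}), (\ref{eq:piece}) and Lemma \ref{lem:peller}. Since $2\cdot4^2\cdot6^2=1152$,
\[
\|PZ\|_*\le(1152/C_*)^{p/2}\|Z\|_*\le\tfrac14\|Z\|_* .
\]
The same argument on columns gives $\|ZP'\|_*\le\frac14\|Z\|_*$.

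The nuclear norm of a matrix is at least the sum of the nuclear norms of two complementary diagonal blocks. Therefore
\begin{align*}
\|X+Z\|_*&\ge\|X+PZP'\|_*+\|P^\perp ZP'^\perp\|_*\\
&\ge\big(\|X\|_*-\|PZ\|_*\big)+\big(\|Z\|_*-\|PZ\|_*-\|ZP'\|_*\big)\\
&\ge\|X\|_*+\tfrac14\|Z\|_* .
\end{align*}
As $Z\ne0$, the FID $f+h$ has a strictly larger objective than $f$.
\end{proof}

Measured FIDs are noisy and are only approximately sums of lines. We measure the model error by
\[
\tau_k(f)=\sum_{j>2^pk}\sigma_j(H(f)),
\]
which vanishes for sums of $k$ lines. To handle noise, suppose that each cell has a sub-schedule $\Omega_\gamma$ on $J_\gamma$ and a weight $w_\gamma$ such that
\begin{equation}\label{eq:robust}
\|g\|_2\le K^{-1/2}\|x\|_{\mH,1}+w_\gamma^{1/2}\,\|g|_{\Omega_\gamma}\|_2
\end{equation}
for every FID $g$ on $J_\gamma$ with spectrum $x$. By (\ref{eq:coh}), this holds with $K=1+\mu_\loc^{-1}$ whenever $\mu_\loc<\infty$. For data $y$, put $\|y\|_\Omega^2=\sum_\gamma v_\gamma w_\gamma\|y|_{\Omega_\gamma}\|_2^2$.

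\begin{thm}\label{thm:stable}
Let $p,k\ge1$, and let $f$ be any FID.
\begin{itemize}
\item[(i)] If $K_\gamma\ge C_*^pk$ for all cells, then every solution $\hat f$ of $(P_{\mH,*})$ satisfies
\[
\|H(\hat f-f)\|_F\le k^{-1/2}\tau_k(f).
\]
\item[(ii)] Suppose that (\ref{eq:robust}) holds with $K\ge C_*^pk$, and that $\|y-f|_\Omega\|_\Omega\le\epsilon$. If $\hat f$ minimizes $\|H(g)\|_*$ subject to $\|y-g|_\Omega\|_\Omega\le\epsilon$, then
\[
\|H(\hat f-f)\|_F\le k^{-1/2}\tau_k(f)+4\cdot6^p\epsilon .
\]
\item[(iii)] Conversely, suppose that some map $f|_\Omega\mapsto\hat f$ satisfies
\begin{equation}\label{eq:decoder}
\|H(\hat f-f)\|_F\le C_0k^{-1/2}\tau_k(f)\qquad\text{for all }f .
\end{equation}
Then $K_\gamma\ge128^{-p}C_0^{-2}k$ for all cells.
\end{itemize}
\end{thm}

\begin{proof}
We begin with (ii). Put $h=\hat f-f$, $X=H(f)$ and $Z=H(h)$, so that $\|h|_\Omega\|_\Omega\le2\epsilon$. Apply (\ref{eq:robust}) to $W_\gamma h$. By (\ref{eq:core}), Lemma \ref{lem:peller} and $W_\gamma\le2^pv_\gamma$,
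\[
\|H(h^\gamma)\|_F\le4^pK^{-1/2}\|Z_\gamma\|_*+6^p(v_\gamma w_\gamma)^{1/2}\|h|_{\Omega_\gamma}\|_2 .
\]
The matrices $H(h^\gamma)$ have disjoint supports. Taking the $\ell_2$ norm over $\gamma$ gives
\begin{equation}\label{eq:width}
\|Z\|_F\le24^pK^{-1/2}\|Z\|_*+2\cdot6^p\epsilon .
\end{equation}
Mirsky's inequality and minimality give $\sum_j|\sigma_j(X)-\sigma_j(Z)|\le\|X+Z\|_*\le\|X\|_*$. Splitting this sum at $\rho=2^pk$ yields
\[
\|Z\|_*\le2\sum_{j\le\rho}\sigma_j(Z)+2\tau_k(f)\le2\rho^{1/2}\|Z\|_F+2\tau_k(f).
\]
Since $24^pK^{-1/2}\le\frac14\rho^{-1/2}$, substitution into (\ref{eq:width}) proves (ii).

In case (i), $h$ is null. Then (\ref{eq:piece}) gives (\ref{eq:width}) with $K=C_*^pk$ and $\epsilon=0$, and the rest is unchanged.

For (iii), taking $f=0$ shows that zero data are mapped to zero. Hence
\begin{equation}\label{eq:null}
\|H(h)\|_F\le C_0k^{-1/2}\|H(h)\|_*\qquad\text{for every null }h .
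\end{equation}
Let $h$ be null and supported in $J=J_\gamma$, with spectrum $x$ on $Q=\cT$. The matrix $H(h)$ vanishes outside $R\times R$. There, the entry $x(\nu,\kappa)$ contributes a matrix of rank at most $2^p$ and Frobenius norm $2^{p/2}|R||Q|^{-1/2}|x(\nu,\kappa)|$. With Lemma \ref{lem:cells}(b,c), this gives
\[
\|H(h)\|_*\le8^pv\,|Q|^{-1/2}\|x\|_{\mH,1},\qquad\|H(h)\|_F^2\ge v\|x\|_2^2 .
\]
Insert both into (\ref{eq:null}) and use $v\le2^p|J|$.
\end{proof}

Thus $\min_\gamma K_\gamma$ determines, up to constants, the number of lines that a schedule can recover stably. No logarithmic factor is lost in either direction.

\section{Examples}

\subsection{An unchanged schedule}

Condition (\ref{eq:local}) can be checked from the coherence $\mu$ of the whole grid, as used in \cite{MDHS}. Define the largest normalized leverage
\[
\lambda(f)=2^{-p}|\cT|\max_s\max\{\tr(PD_{\{s\}}),\ \tr(P'D_{\{s\}})\}.
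\]

\begin{cor}\label{cor:global}
Let $p\ge1$. Then $(P_{\mH,*})$ recovers every $f$ with
\[
\lambda(f)\le(8C_*)^{-p}(1+\mu^{-1}).
\]
In particular, for each $\beta>0$ there are $c,\Delta>0$, depending only on $d$ and $\beta$, with the following property. Every sum of $k\le c(1+\mu^{-1})$ lines is recovered, provided that each line has $\alpha_rn_r\le\beta$ for $r\le p$, and any two lines with the same ideal frequency have
\[
\max_{r\le p}n_r|\omega_r-\omega_r'|\ge\Delta ,
\]
where distances are taken modulo $2\pi$.
\end{cor}

\begin{proof}
Taking $Q=\cT$ gives $K_\gamma\ge(1+\mu^{-1})|J_\gamma|/|\cT|$. Also $k_\gamma(f)\le\lambda(f)|R_\gamma|/|\cT|$ and $|R_\gamma|\le8^p|J_\gamma|$. So (\ref{eq:local}) holds. The Appendix shows that lines as in the second claim have $\lambda(f)\le C(d,\beta)k$.
\end{proof}

Some restriction on the lines is needed if only $\mu$ is known. An NUS schedule that omits a fraction $\theta$ of a box has coherence at most $\theta/(1-\theta)$ there. Omitting the times $t_1<\theta T_1$ therefore gives a small $\mu$. Yet a single line with $\alpha_1\theta T_1\gg1$ is exponentially small at every acquired time.

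The order $1/\mu_\loc$ in Theorem \ref{thm:main} cannot be improved either. Let $L$ be a large odd divisor of $T_1$, and omit the times $t_1\equiv(L-1)/2\pmod L$. A box $J_\gamma$ that meets these times has first side at least $(L-1)/16$. Hence $\mu_\loc=O(1/L)$. The indicator of the omitted times is a null FID and a sum of $L$ undamped lines, so no method recovers it.

\subsection{Graded random schedules}

Now let $p=d\ge2$, with $t_d$ the direct time and $T_1,\dots,T_{d-1}\le T$. At each indirect time the spectrometer can acquire any of $2^{d-1}$ complex FIDs. Each consists of two real components recorded at all $t_d$.

Write $J_\gamma=J'\times J_d$, where $J'$ is the box of indirect times. For each $J'$ and each of the $2^{d-1}$ types of complex FID, acquire that type on a uniformly random $M$-element subset of $J'$. If $|J'|<2M$, use all of $J'$. The joint law of these subsets is arbitrary. Equal subsets for all types give NUS, and different subsets give PCS. The union is a {\it graded schedule}.

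We use the restricted isometry theorem of Burstein, Iosevich and Krause \cite[Theorem 1.6 and Corollary 5.2]{BIK}. Let $U$ be an $n\times n$ unitary matrix with entries of modulus $n^{-1/2}$. Let $S$ be a uniformly random set of $M$ rows, where $1\le b\le n$ and
\[
Cb\log(2b)\log(2en/b)\le M\le n/2 .
\]
With probability at least $1-Cn^{-2}$, every $b$-sparse vector $z$ satisfies
\[
\tfrac78\|z\|_2^2\le(n/M)\|(Uz)_S\|_2^2\le\tfrac98\|z\|_2^2 .
\]
Here $C$ is an absolute constant.

\begin{thm}\label{thm:random}
Let $M=\lceil C_dk\log(2k)\log(2T)\rceil$, with $C_d$ large enough. The graded schedule acquires $O_d(k\log(2k)\log^d(2T))$ complex FIDs. With probability at least $1-1/(100k)$, the following statements hold simultaneously.
\begin{itemize}
\item[(i)] The program $(P_{\mH,*})$ recovers every sum of $k$ lines, and the hypotheses of Theorem \ref{thm:stable}(i,ii) hold.
\item[(ii)] Let $f$ be any sum of $k$ lines, and let each acquired real number have error at most $\eta$. The estimate of Theorem \ref{thm:stable}(ii), with $\epsilon$ the norm $\|\cdot\|_\Omega$ of the constant data $\eta$, satisfies
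\[
\frac{\sum_tm(t)|\hat f(t)-f(t)|^2}{\sum_tm(t)}\le C_d'\,\eta^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $b=9\cdot2^dC_*^dk$. Apply the quoted theorem to the ordinary Fourier matrix of each $J'$ with $|J'|\ge2M$, once for each type. Lemma \ref{lem:cells}(c) gives $\sum_{J'}|J'|^{-1}=O_d(1)$. The total failure probability is thus $O_d(1/M)$, which is at most $1/(100k)$.

Assume that no failure occurs, and put $n=|J'|$. Split any vector $z$ into blocks of $b$ entries, in decreasing order of modulus. The $\ell_2$ norms of the blocks after the first sum to at most $b^{-1/2}\|z\|_1$. Applying the lower isometry bound to the first block and the upper bound to the others gives
\begin{equation}\label{eq:scalar}
\|z\|_2\le3b^{-1/2}\|z\|_1+2(n/M)^{1/2}\|(Uz)_S\|_2 .
\end{equation}

Let $g$ be an FID on $J'\times J_d$, with spectrum $x$. Let $z_a$ be the ordinary unitary Fourier transform of its real component $a$, and let $e_a$ be the corresponding coordinate vector. By (\ref{eq:diag}) and Cauchy--Schwarz,
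\[
\|z_a\|_1\le\sum_\nu\sum_\sigma|\langle\Pi_\sigma x(\nu),\Pi_\sigma e_a\rangle|\le\|x\|_{\mH,1}.
\]
Apply (\ref{eq:scalar}) to $z_a$ at each direct frequency. Then take the $\ell_2$ norm over direct frequencies and over $a$. Since all direct times are acquired, Parseval's identity gives (\ref{eq:robust}) with
\[
K=b/(9\cdot2^d)=C_*^dk,\qquad w_\gamma=4|J'|/M .
\]
On a fully sampled box, (\ref{eq:robust}) holds with $w_\gamma=1$. In both cases $K_\gamma\ge K$, and (i) follows.

In both cases we also have $w_\gamma|\Omega_\gamma|\le4\cdot2^d|J_\gamma|$. Therefore
\[
\epsilon^2\le4\cdot8^d\eta^2\sum_\gamma v_\gamma^2=O_d\Big(\eta^2\prod_rn_r^2\Big).
\]
As $\sum_tm(t)=\prod_rn_r^2$, part (ii) follows from Theorem \ref{thm:stable}(ii) and (\ref{eq:frob}).
\end{proof}

Two variants follow in the same way. First, use the whole indirect grid as the only box, and argue as in Corollary \ref{cor:global}. Then $O_d(\lambda\log(2\lambda)\log(2T))$ uniformly random FIDs recover all $f$ with $\lambda(f)\le\lambda$ at once. The comparable bound of \cite{ChenChi} has four logarithms and concerns one fixed signal.

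Second, take a graded NUS schedule with $M=O_d(k^2\log(2T))$. By (\ref{eq:diag}) and Hoeffding's inequality, each box has subsets with coherence $O_d(\sqrt{\log(2T)/M})$. The hypothesis of Theorem \ref{thm:main} can then be certified by direct computation.

\subsection{The number of FIDs needed}

\begin{thm}\label{thm:lower}
Let $p=d\ge2$ and $T_1=\dots=T_{d-1}=T$. For each $C_0$ there are $c,k_0>0$, depending only on $d$ and $C_0$, with the following property. If $k_0\le k\le\sqrt T$ and some reconstruction method satisfies (\ref{eq:decoder}), then the schedule acquires at least $ck\log^dT$ complex FIDs.
\end{thm}

\begin{proof}
Let $\ell_1,\dots,\ell_{d-1}$ be powers of four in $[T^{3/4},T/8]$, and put $v=\prod_{r<d}\ell_r$. For a real array $z$ indexed by $\prod_{r<d}[0,\ell_r)$, define
\[
h_z(t)=\psi(t)\sum_\nu z_\nu\exp\Big(2\pi\bi_d\sum_{r<d}\frac{\nu_rt_r}{\ell_r}\Big),\qquad
\psi(t)=\prod_{r<d}\Big(1-\frac{|t_r-2\ell_r|}{\ell_r}\Big)_+ .
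\]
This FID is constant in $t_d$ and is supported where $\ell_r<t_r<3\ell_r$ for $r<d$. Since $\psi\ge2^{-d}$ on a full period of the sum, (\ref{eq:frob}) gives
\[
\|H(h_z)\|_F\ge2^{-d/2}vn_d\|z\|_2 .
\]

The matrix $H(h_z)$ vanishes outside the square where $s_r,s_r'<3\ell_r$ for $r<d$. By positivity of the Fej\'er kernel, $\psi$ is an average of functions $\exp(\bi_d(\theta\cdot t+\theta_0))$. On that square, each such function has a Hankel matrix of nuclear norm $2^d3^{d-1}vn_d$. Hence
\[
\|H(h_z)\|_*\le6^dvn_d\|z\|_1 .
\]

Suppose that $M_\ell$ complex FIDs are acquired in the support of $\psi$. The arrays $z$ for which $h_z$ is null form a subspace of codimension $q\le2M_\ell$. By (\ref{eq:null}), they all satisfy $\|z\|_2\le C(d,C_0)k^{-1/2}\|z\|_1$. For large $k_0$ this forces $q\ge1$.

The theorem of Garnaev and Gluskin \cite{GG} states that every subspace of $\mR^v$ of codimension $1\le q<v$ contains some $z\ne0$ with
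\[
\|z\|_2\ge c'\min\Big\{1,\sqrt{\log(ev/q)/q}\Big\}\|z\|_1 .
\]
For large $k_0$ it follows that $q\ge v$ or $q\ge c''k\log(ev/q)$. Recall that $v\ge T^{3/4}$ and $k\le\sqrt T$. Distinguishing the cases $q\ge T^{5/8}$ and $q<T^{5/8}$, we find in both that $q$ is at least a constant times $k\log T$.

There are order $\log^{d-1}T$ choices of $(\ell_r)$, and their windows have disjoint supports. Summing over them proves the theorem.
\end{proof}

\section{Discussion}

The separation assumed in earlier Hankel guarantees enters here only through the numbers $k_\gamma(f)$. Separated narrow lines spread their leverage evenly over time, and a schedule of constant density suffices. Broad or overlapping lines can move leverage toward the ends of the window. However, no cell ever holds more than $k$ units of it. A schedule that gives every cell capacity of order $k$ therefore needs no information about the lines.

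This supports the established practice of sampling early times more densely \cite{Barna}. The graded schedule is also dense near the last times. That part protects against combinations of nearly coincident lines whose energy lies late in the window. By (\ref{eq:local}), it can be thinned when $k_\gamma(f)$ is known to be small there.

\section{Concluding remarks}

The exact-recovery theorem of \cite{MDHS} extends to damped, off-grid and overlapping lines once coherence is measured cell by cell and the one-norm is replaced by its Hankel form. The conclusions concern the FID, and hence the sampled spectrum. They do not assert that the parameters of two nearly coincident lines can be estimated from noisy data.

Two quantitative gaps remain. The constant $C_*$ is not optimized and is much too large to guide an experiment. Theorems \ref{thm:random} and \ref{thm:lower} also differ by a factor $\log k$. That factor comes only from the on-grid estimate of \cite{BIK}, so any improvement of the sample size in (\ref{eq:scalar}) carries over to damped lines.

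\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
All assertions factor over dimensions and are invariant under reflection. So consider one unreflected system in one dimension.

The sets $B$ cover $[0,n)$, and their mirror images cover the rest. If $s\in I$, then $s/2<\ell<4(s+1)$. This allows two powers of two when $s=0$. When $2^j\le s<2^{j+1}$, it allows only $2^j$, $2^{j+1}$ and $2^{j+2}$. With mirror images, the overlap is at most six.

For $t\in B$ we have $m(t)=t+1\ge\ell$. If $s+s'=t$ and $s,s'\ge u$, then $s,s'\le t-u$, so both lie in $I$. Hence $W(t)=t+1-2u\ge m(t)/2$, which is (a).

Next, $\ell/2\le|I|\le2\ell$, $W\le|I|$ and $|J|=2|I|-1$. Also $J\subset[2u,2n-2-2u]$, so $m\ge2u+1\ge\ell/2$ on $J$. These facts give (b) and (c). Finally, $J\subset[0,4\ell)$ gives (d).
\end{proof}

\begin{proof}[Proof of the leverage bound in Corollary \ref{cor:global}]
Constants here depend only on $d$ and $\beta$. Fix an ideal frequency $\kappa$ that carries $k_\kappa$ lines. The column space of the $\kappa$-block of $H(f)$ lies in the range of $V=[\Phi(\zeta_j^s)]_{s,j}$. By (\ref{eq:diag}), $V$ is unitarily equivalent to a direct sum of complex matrices with entries
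\[
\exp\sum_{r\le p}(-\alpha_{j,r}+\mathrm{i}\sigma_r\omega_{j,r})s_r .
\]
The signs $\sigma_r$ do not affect separation.

Put $\varphi(y)=\max(0,y(1-y))$. Form the Gram matrix of one summand with the weights $\prod_r\varphi((s_r+1)/(n_r+1))$, which are at most one. Its diagonal entries are at least $c|\cT|$.

For $0\le\alpha n\le2\beta$, the absolute second differences of the sequence $\varphi((s+1)/(n+1))e^{-\alpha s}$ sum to at most $C/n$. Summing by parts twice bounds the $(j,j')$ entry of the Gram matrix by
\[
C|\cT|\prod_{r\le p}\big(1+n_r|\omega_{j,r}-\omega_{j',r}|\big)^{-2}.
\]
Fix $j$ and let $\Delta\ge2$. The rescaled frequency differences have supremum norm at least $\Delta$, and each unit cube contains at most one of them. So the off-diagonal entries of row $j$ sum in absolute value to at most $C|\cT|/\Delta$.

For large $\Delta$, Gershgorin's theorem gives $V^TV\succeq c'|\cT|\,{\rm Id}$. The block row of $V$ with index $s$ has squared Frobenius norm at most $2^dk_\kappa$. Hence the corresponding diagonal block of $V(V^TV)^{-1}V^T$ has trace at most $Ck_\kappa/|\cT|$. Summing over $\kappa$ gives $\tr(PD_{\{s\}})\le Ck/|\cT|$.

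The row space lies in the range of $[\Phi_p(\zeta_j^s)^T]_{s,j}$, and the same argument applies to it. Thus $\lambda(f)\le Ck$.
\end{proof}

\end{document}
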